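\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kF}{\kappa_{\mathrm F}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Adam attains a column-scaled Kaczmarz rate\\ on the least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mini-batch Adam on the linear least squares problem, with no projection, clipping or regularization of the denominator. When the two discounting factors are suitably close to one and the step size decays geometrically, Adam converges R-linearly with high probability on every consistent problem. This holds for every batch size and every sufficiently large initial step size. Up to logarithms and moment constants of the sampled rows, the number of iterations is linear in a column-scaled condition number, which can be as small as the square root of the condition number of the randomized Kaczmarz method. For inconsistent problems, the iterates converge linearly to a neighborhood of the minimizer that can be made arbitrarily small at a fixed batch size. We give $d$-dimensional problems on which Adam with batch size one needs $\widetilde O(d)$ iterations, which is optimal among all methods up to logarithms, while stochastic gradient descent with any constant step size needs $\Omega(d^2)$. The proof uses an energy that momentum dissipates at the same rate in every direction.
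\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the linear least squares problem (LLSP)
\begin{equation}\label{eq:llsp}
\min_{x\in\R^d}\ f(x):=\frac12\|Ax-b\|_2^2=\frac12\sum_{i=1}^n(a_i^\top x-b_i)^2,
\end{equation}
where $A=(a_1,\dots,a_n)^\top$ has full column rank. Let $x^*$ be the minimizer and $H=A^\top A$. The problem is \emph{consistent} if $Ax^*=b$. At iteration $k$ we draw $B$ independent indices $\xi_1,\dots,\xi_B$ with $\Prob(\xi_l=i)=p_i>0$ and form
\begin{equation}\label{eq:grad}
g_k=\frac1B\sum_{l=1}^B\frac{1}{p_{\xi_l}}a_{\xi_l}\bigl(a_{\xi_l}^\top x_k-b_{\xi_l}\bigr).
\end{equation}
Adam \cite{KB}, written without bias correction, updates each coordinate by
\begin{equation}\label{eq:adam}
\begin{aligned}
m_{k,j}&=\alpha m_{k-1,j}+(1-\alpha)g_{k,j},\\
u_{k,j}&=\beta u_{k-1,j}+(1-\beta)g_{k,j}^2,\\
x_{k+1,j}&=x_{k,j}-\eta_k m_{k,j}/\sqrt{u_{k,j}}.
\end{aligned}
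\end{equation}
The case $\alpha=0$ is root mean square propagation (RMSProp) \cite{TH}.

For stochastic gradient descent (SGD), the complexity of the consistent LLSP is classical. The randomized Kaczmarz method \cite{SV} is SGD with $B=1$ and a particular step size and sampling law \cite{NSW}. It reaches relative accuracy $\varepsilon$ in $O(\kF\log(1/\varepsilon))$ iterations, where $\kF=\|A\|_{\mathrm F}^2/\lambda_{\min}(H)$. Adaptive methods are used in the hope that they find a stable step size by themselves and that they are faster on badly scaled features. We ask whether this can be proved for the iteration \eqref{eq:adam}.

Our starting point is the work of Li, Xu and Xing \cite{LXX}. They modify RMSProp by choosing the discounting factor at each iteration so that the preconditioner is monotone, changes slowly and stays between prescribed bounds. They prove R-linear convergence of this variant on LLSP, building on the analysis of mini-batch heavy ball momentum in \cite{BCW}. Their step size is computed from the extreme eigenvalues of $H$, and their batch size is at least of order $\kF\,\mathrm{cond}(H)\log(2d)$. They leave open a theoretical account of the speed advantage over SGD that they observe, and the extension to Adam.

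Other linear rates concern a scalar step size or exact gradients. Xie, Wu and Ward \cite{XWW} treat AdaGrad-Norm, which does not precondition. Dereich, Jentzen and Riekert \cite{DJR} obtain local rates for full-batch Adam with a regularized denominator. Loh et al.\ \cite{LMTX} show that full-batch RMSProp on a quadratic is eventually trapped within a distance of $x^*$ proportional to the step size. The closest complexity result is that of Das et al.\ \cite{DASD}. For exact gradients, a random initial point, no momentum and a modified denominator, they prove the iteration bound
\begin{equation}\label{eq:das}
\widetilde O\Bigl(\min\bigl\{d\bar\kappa\sqrt{d\bar\kappa\kappa_{\mathrm{diag}}},\ \bar\kappa\kappa_{\mathrm{diag}}\bigr\}\Bigr).
\end{equation}
Here $\kappa_{\mathrm{diag}}$ is the condition number of the diagonal of $H$, and $\bar\kappa$ is that of $H$ scaled to have unit diagonal.

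For stochastic gradients, the general results in \cite{ZSJZL,LRJ,ZLCLS} give sublinear rates. So does the analysis under interpolation in \cite{VLK}, which assumes bounded iterates. The recent estimates of Dereich and Jentzen \cite{DJ} cover unregularized RMSProp, but they require nondegenerate noise, which is absent near the solution of a consistent LLSP. Xiao et al.\ \cite{XMAP} derive the high-dimensional limit of signSGD on Gaussian data whose covariance has bounded condition number. They find that it preconditions by the square root of the diagonal of the covariance, and they conjecture a corresponding limit for Adam.

The same preconditioner determines our rate. Let $c_j=\sqrt{H_{jj}}$ be the norm of the $j$th column of $A$, and put
\begin{equation}\label{eq:kappa}
S=\diag(c_1,\dots,c_d),\qquad T=\sum_{j=1}^d c_j,\qquad
\mu=\lambda_{\min}(S^{-1/2}HS^{-1/2}),\qquad \kappa=\frac T\mu .
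\end{equation}
Thus $\kappa$ is the Kaczmarz condition number of $AS^{-1/2}$. For orthogonal columns, $\kappa=\sum_jc_j/c_{\min}$, whereas $\kF=\sum_jc_j^2/c_{\min}^2$.

Our contributions are the following.
\begin{itemize}
\item We prove that, with high probability, the error of Adam is bounded at every iteration in terms of the current step size (Theorem~\ref{thm:main}). The theorem applies to every matrix and every batch size. It allows any nonincreasing schedule that decays no faster than $\beta^{k/2}$, and it places no upper bound on the step size.
\item On the consistent LLSP this gives R-linear convergence and the complexity $\widetilde O((\nu^2\kappa+R)\log(1/\varepsilon))$ (Corollary~\ref{cor:cons}). The moment constants $\nu$ and $R$ are finite for every problem. For tall Gaussian matrices with arbitrary covariance, the complexity is $\widetilde O(\kappa\log(1/\varepsilon))$ already at $B=1$.
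\item On the inconsistent LLSP, the iterates converge linearly to a region in which the excess loss is proportional to $1-\beta$ (Corollary~\ref{cor:incons}).
\item We prove a quadratic separation between Adam and SGD with the best constant step size. The same example shows that no method using one row per iteration can improve the linear dependence on $\kappa$ in general (Theorem~\ref{thm:sep}).
\end{itemize}
The proof needs momentum: we take $1-\alpha$ to be a fixed multiple of $1-\beta$. RMSProp itself is therefore not covered.

Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:alg} states the algorithm and derives the energy identity. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:compare} gives examples and the comparison with SGD, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\|y\|_H=\|Ay\|_2$, so that $f(x)-f(x^*)=\frac12\|x-x^*\|_H^2$. The $\sigma$-field $\F_k$ is generated by the first $k-1$ batches, and $\E_k$ is the conditional expectation given $\F_k$. A sequence $(y_k)$ is called adapted if $y_k$ is $\F_{k+1}$-measurable. We put
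\[
e_k=x_k-x^*,\qquad h_k=He_k=\E_kg_k .
\]
The notation $\widetilde O$ hides logarithmic factors.

\subsection{Linear algebra}
\begin{lemma}\label{lem:la}
For every $y\in\R^d$ and every $j$,
\begin{equation}\label{eq:la}
|(Hy)_j|\le c_j\|y\|_H,\qquad
\mu\, y^\top Sy\le\|y\|_H^2,\qquad
\mu\|y\|_2\le\|y\|_H\le T\|y\|_\infty .
\end{equation}
Moreover,
\[
\max\{d,\sqrt{\kF}\}\le\kappa\le\min\{\sqrt d\,\kF,\ d\bar\kappa\sqrt{\kappa_{\mathrm{diag}}}\},
\]
and $\kappa=\kF$ if all columns have the same norm.
\end{lemma}
\begin{proof}
The first inequality in \eqref{eq:la} is Cauchy--Schwarz, the second is the definition of $\mu$, and $\|Ay\|_2\le\sum_jc_j|y_j|\le T\|y\|_\infty$. The diagonal entries of $S^{-1/2}HS^{-1/2}$ are the $c_j$, so $\mu\le c_{\min}$. Hence $\kappa\ge d$ and $H\succeq\mu S\succeq\mu^2I$. This completes \eqref{eq:la}, and with $T\ge\|A\|_{\mathrm F}$ it gives $\kappa\ge\sqrt{\kF}$.

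Next, $\mu\ge\lambda_{\min}(H)/c_{\max}$, with equality for equal column norms, and $Tc_{\max}\le\sqrt d\,\|A\|_{\mathrm F}^2$. Finally, $S^{-1}HS^{-1}$ has unit diagonal, so its smallest eigenvalue is at least $1/\bar\kappa$. Thus $\mu\ge c_{\min}/\bar\kappa$, while $T\le dc_{\max}$.
\end{proof}

\subsection{Probability theory}
The following inequalities are standard; see \cite{HRMS} for the general method.
\begin{lemma}\label{lem:conc}
Let $(y_i)$ be adapted and $q>0$. Each statement below holds with probability at least $1-\exp(-q)$, simultaneously for all $k$.
\begin{enumerate}
\item[(a)] If $|y_i|\le\frac12$, then $\sum_{i\le k}(y_i-\E_iy_i)\le\sum_{i\le k}y_i^2+q$.
\item[(b)] If $0\le y_i\le1$, then $\sum_{i\le k}y_i\le2\sum_{i\le k}\E_iy_i+q$.
\item[(c)] If $0\le y_i\le1$, then $\sum_{i\le k}\E_iy_i\le2\sum_{i\le k}y_i+2q$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the stated ranges, $\exp(y-y^2)\le1+y$, $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$. Hence the exponentials of the partial sums of $y_i-y_i^2-\E_iy_i$, of $y_i-2\E_iy_i$ and of $\frac12\E_iy_i-y_i$, respectively, are supermartingales starting at $1$. By Ville's inequality, each of them ever exceeds $\exp(q)$ with probability at most $\exp(-q)$.
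\end{proof}

A gradient that is large compared with its predecessors is damped by its own contribution to $u_k$, and this biases the update. The next lemma bounds the accumulated bias independently of the number of iterations and of how small the first gradients are.
\begin{lemma}\label{lem:jump}
Let $(y_i)$ be bounded and adapted, with $\E_iy_i^4\le\E_iy_i^2$. Put $z_i=(\sum_{l\le i}y_l^2)^{1/2}$ and $z_0=0$. For $q\ge1$, with probability at least $1-\exp(-q)$,
\[
\sum_{i}\E_i\bigl[|y_i|\one\{z_i>2z_{i-1}\}\bigr]\le104q .
\]
\end{lemma}
\begin{proof}
Write $y=y_i$, $z=z_{i-1}$, $z'=z_i$ and
\[
\psi_i=\frac{z'}{1+z'}-\frac{z}{1+z}=\frac{z'-z}{(1+z)(1+z')}=\frac{y^2}{(z+z')(1+z)(1+z')}.
\]
If $|y|\le2$, then $z'\le z+2$, so $\psi_i\ge y^2/(6(1+z)^3)$. Also $\E_i[y^2\one\{|y|>2\}]\le\frac14\E_iy^4\le\frac14\E_iy^2$. Therefore
\begin{equation}\label{eq:psi}
\E_iy^4\le\E_iy^2\le8(1+z)^3\,\E_i\psi_i .
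\end{equation}
Suppose that $z'>2z$, that is, $|y|>\sqrt3z$. If $|y|\le2$, then $z'-z\ge|y|/2$ and $(1+z)(1+z')\le(1+\frac2{\sqrt3})(1+\frac4{\sqrt3})<7.5$, so $|y|\le15\psi_i$. If $|y|>2$, then $1+z\le(\frac12+\frac1{\sqrt3})|y|$, so $|y|\le1.3\,y^4/(1+z)^3$. With \eqref{eq:psi} this gives
\[
\E_i[|y|\one\{z'>2z\}]\le26\,\E_i\psi_i .
\]
Since $\psi_i\ge0$ and $\sum_i\psi_i\le1$, Lemma~\ref{lem:conc}(c) bounds the sum by $52(1+q)\le104q$.
\end{proof}

\section{Adam and its energy}\label{sec:alg}
Throughout, $\chi\ge2$ is a fixed number and
\begin{equation}\label{eq:params}
\theta=1-\beta>0,\qquad \gamma=1-\alpha=\chi\theta\le\tfrac12,\qquad
\sqrt\beta\,\eta_{k-1}\le\eta_k\le\eta_{k-1},
\end{equation}
where $\eta_0:=\eta_1>0$. In particular $\alpha\ge\frac12$ and $\theta\le\frac14$. For orientation, the common pairs $(\alpha,\beta)=(0.9,0.95)$ and $(0.9,0.999)$ have $\chi=2$ and $\chi=100$.

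\begin{algorithm}[H]
\caption{Adam}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Parameters $\alpha,\beta,\{\eta_k\}$ satisfying \eqref{eq:params}, initial point $x_1$.
\STATE $m_0=u_0=0$.
\FOR{$k=1,2,\dots$}
\STATE Draw $g_k$ according to \eqref{eq:grad}.
\STATE $m_k=\alpha m_{k-1}+\gamma g_k$, and $u_{k,j}=\beta u_{k-1,j}+\theta g_{k,j}^2$ for each $j$.
\STATE $D_k=\diag(D_{k,j})$, where $D_{k,j}=\eta_k/\sqrt{u_{k,j}}$ if $u_{k,j}>0$ and $D_{k,j}=0$ otherwise.
\STATE $x_{k+1}=x_k-D_km_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $u_{k,j}=0$, then $m_{k,j}=0$, so line 5 is just the convention $0/0=0$. For the fastest schedule allowed, $\eta_k=\eta_1\beta^{(k-1)/2}$, each $D_{k,j}$ is nonincreasing once it is positive. This is the monotonicity emphasized in \cite{RKK,ZSJZL} and enforced in \cite{LXX} by changing the algorithm. We do not require it.

Let $s_k=D_km_k=e_k-e_{k+1}$ be the step, with $s_0=0$ and $e_0=e_1$. Define
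\[
w_{k,j}=\frac\alpha\gamma m_{k,j}s_{k,j}\ge0,\qquad W_k=\sum_jw_{k,j},\qquad
J_{k,j}=\theta D_{k,j}g_{k,j}^2,\qquad J_k=\sum_jJ_{k,j}.
\]
We regard $W_k$ as kinetic energy, and $J_k$ measures the energy supplied by the $k$th gradient. The change of the preconditioner is described by
\[
\omega_{k,j}=1-\sqrt{\beta u_{k-1,j}/u_{k,j}}\in[0,1],\qquad
t_{k,j}=\frac{\eta_k}{\sqrt\beta\,\eta_{k-1}}(1-\omega_{k,j}),
\]
with $\omega_{k,j}=0$ if $u_{k,j}=0$. If $u_{k-1,j}>0$, then $t_{k,j}=D_{k,j}/D_{k-1,j}$. In all cases,
\begin{equation}\label{eq:t}
D_{k,j}m_{k-1,j}=t_{k,j}s_{k-1,j},\qquad
\omega_{k,j}-\tfrac23\theta\le1-t_{k,j}\le\omega_{k,j},
\end{equation}
where we used $\beta^{-1/2}\le1+\frac23\theta$. For the analysis only, we also put
\[
\bar g_{k,j}=g_{k,j}\one\{\omega_{k,j}\le\tfrac12\}.
\]

When $k$ and $j$ are fixed, the letters $g,\bar g,h,D,J,\omega,t$ carry the index $(k,j)$, and the letters $s,w$ carry the index $(k-1,j)$.

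\begin{proposition}\label{prop:basic}
The following hold for every realization of the gradients.
\begin{enumerate}
\item[(a)] $|s_{k,j}|\le\sqrt\chi\,\eta_k$ and $\theta D_{k,j}|g_{k,j}|\le\sqrt\theta\,\eta_k$.
\item[(b)] $|\bar gs|\le2\sqrt{\chi wJ}$ and $|(tg-\bar g)s|\le4(\omega+\theta)\sqrt{\chi wJ}$.
\item[(c)] $\sum_{i\le k}\beta^{k-i}J_i\le2\eta_k\sum_j\sqrt{u_{k,j}}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By Cauchy--Schwarz and $\alpha\le\beta$, we have $m_{k,j}^2\le\gamma\sum_{i\le k}\alpha^{k-i}g_{i,j}^2\le\chi u_{k,j}$. The second bound follows from $\theta g_{k,j}^2\le u_{k,j}$.

(b) By \eqref{eq:t}, $t(gs)^2=Dm_{k-1,j}sg^2=(\chi/\alpha)wJ\le2\chi wJ$. If $\omega\le\frac12$, then $t\ge\frac12$ and $\bar g=g$, and both claims follow because $|1-t|\le\omega+\theta$. If $\omega>\frac12$, then $\bar g=0$ and $t\le1$, so $|tgs|\le\sqrt{2\chi wJ}\le4\omega\sqrt{\chi wJ}$.

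(c) This is the usual AdaGrad telescoping argument \cite{DHS}. Since $\theta g_{i,j}^2=u_{i,j}-\beta u_{i-1,j}$ and $\beta^{(k-i)/2}\eta_i\le\eta_k$,
\[
\beta^{k-i}J_{i,j}\le2\eta_k\Bigl(\sqrt{\beta^{k-i}u_{i,j}}-\sqrt{\beta^{k-i+1}u_{i-1,j}}\Bigr).
\]
Sum over $i$ and $j$.
\end{proof}

The Kaczmarz rate for SGD with a fixed preconditioner $D$ is proved with the function $e^\top D^{-1}e$. This function increases when $D$ decreases, which is the usual reason for assuming bounded iterates in the analysis of adaptive methods. We use instead the $\F_k$-measurable quantities
\begin{equation}\label{eq:energy}
Z_k=\|e_k\|_H^2+W_{k-1},\qquad
\Phi_k=Z_k+h_k^\top s_{k-1}-e_k^\top m_{k-1},
\end{equation}
which contain no inverse of $D$. Energies like $Z_k$ are used for the continuous-time limit of Adam in \cite{BB}. For exact gradients and fixed $D$, the identity below reduces to $\Phi_{k+1}=\alpha\Phi_k$, which reflects the known conformal symplectic structure of the heavy ball method \cite{FSRV}.

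\begin{proposition}\label{prop:id}
For every $k\ge1$,
\[
\Phi_{k+1}=\alpha\Phi_k-\gamma(g_k-h_k)^\top e_k
+\sum_j\Bigl[\alpha\bigl(2tg-(1+t)h\bigr)s-\alpha(1-t)w+\gamma Dg(g-h)\Bigr].
\]
\end{proposition}
\begin{proof}
We have $\Phi_k=e_{k-1}^\top He_k-e_k^\top m_{k-1}+W_{k-1}$. Moreover,
\[
e_{k+1}-\alpha e_{k-1}=\gamma e_k-s_k-\alpha s_{k-1},\qquad
\alpha e_k^\top m_{k-1}-e_{k+1}^\top m_k=m_k^\top s_k-\gamma g_k^\top e_k,
\]
and $m_k^\top s_k+W_k=m_k^\top s_k/\gamma$. Hence
\[
\Phi_{k+1}-\alpha\Phi_k=-\gamma(g_k-h_k)^\top e_k-h_k^\top(s_k+\alpha s_{k-1})+m_k^\top s_k/\gamma-\alpha W_{k-1}.
\]
By \eqref{eq:t}, $s_{k,j}=\alpha ts+\gamma Dg$ and
\[
m_{k,j}s_{k,j}/\gamma=D(\alpha m_{k-1,j}+\gamma g)^2/\gamma=\alpha tw+2\alpha tgs+\gamma Dg^2 .
\]
Substitution gives the identity.
\end{proof}

The identity has no term $\|s_k\|_H^2$, which in a descent lemma would force a small step size.

\section{Convergence analysis of Adam}\label{sec:conv}
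We prove one estimate for all problems and then specialize it to the consistent and inconsistent cases.

\subsection{A general estimate}
Let $g(x)$ denote the stochastic gradient \eqref{eq:grad} at a point $x$.
\begin{definition}\label{def:mom}
Numbers $\nu\ge1$, $\tau\ge0$ and $R\ge1$ are \emph{moment constants} if, for all $x$ and $j$,
\begin{equation}\label{eq:mom}
\E g_j(x)^4\le N_j(x)^2\,\E g_j(x)^2
\qquad\text{and}\qquad
g_j(x)^2\le R\,N_j(x)^2\ \text{ surely},
\end{equation}
where $N_j(x)=c_j(\nu\|x-x^*\|_H+\tau)$.
\end{definition}
By Jensen's inequality, \eqref{eq:mom} implies $\E g_j(x)^2\le N_j(x)^2$. The next lemma shows that moment constants always exist, with $\tau=0$ in the consistent case.

\begin{lemma}\label{lem:mom}
Let $r^*=Ax^*-b$ and $\Lambda=\max_ia_i^\top H^{-1}a_i/p_i$.
\begin{enumerate}
\item[(a)] For every $B$, one may take $\nu=\Lambda$, $\tau=\sqrt\Lambda\max_i|r_i^*|/\sqrt{p_i}$ and $R=1$.
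\item[(b)] Let $(\nu,\tau,R)$ be moment constants for batch size one, and let $1\le B'\le B$. Then $(3+13\nu/\sqrt{B'},\,13\tau/\sqrt{B'},\,B'R)$ are moment constants for batch size $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\Lambda\ge\sum_ia_i^\top H^{-1}a_i=d$. By Cauchy--Schwarz, $|a_i^\top y|\le\sqrt{\Lambda p_i}\|y\|_H$ for all $y$. In particular $|a_{ij}|\le\sqrt{\Lambda p_i}\,c_j$. Hence $|g_j(x)|\le N_j(x)$ surely.

(b) Fix $x$ and $j$. Let $h$ and $v$ be the mean and variance of the $j$th coordinate of a single-sample gradient, and let $N=N_j(x)$. Then $v\le N^2$, and the fourth central moment is at most $16N^2(h^2+v)$. The average of $B$ samples has second moment $h^2+v/B$. Its fourth moment is at most
\[
8h^4+\frac{24v^2}{B^2}+\frac{128N^2(h^2+v)}{B^3}\le\Bigl(8h^2+\frac{152N^2}{B}\Bigr)\Bigl(h^2+\frac vB\Bigr).
\]
Together with $|h|\le c_j\|x-x^*\|_H$, this gives the first condition in \eqref{eq:mom}. The second holds because the square of the average is at most $RN^2$.
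\end{proof}

We next turn the energy identity into a one-step inequality. Put
\begin{gather*}
\phi_{k,j}=(\omega+\theta)|s|+\theta D|g|,\qquad
U_k=\sum_j\phi_{k,j}|h|,\qquad
V_k=\sum_j\Bigl[2(\omega+\theta)\sqrt{\chi wJ}+J\Bigr],\\
Q_k=\eta_k\sum_j\E_k|g-\bar g|,\qquad
X_k=2\alpha\bar g_k^\top s_{k-1}-\gamma g_k^\top e_k,\qquad
Y_k=X_k+2\chi(U_k-V_k).
\end{gather*}
Proposition~\ref{prop:basic}(a) and \eqref{eq:params} give
\begin{equation}\label{eq:phi}
\alpha|s_{k-1,j}|\le\sqrt\chi\,\eta_k,\qquad
\phi_{k,j}\le\Bigl(\tfrac54\sqrt{\chi/\beta}+\tfrac12\Bigr)\eta_k\le2\sqrt\chi\,\eta_k .
\end{equation}

\begin{lemma}\label{lem:step}
If $|e_k^\top m_{k-1}|\le Z_k/12$, then
\begin{equation}\label{eq:step}
\Phi_{k+1}\le\beta\Phi_k-\frac\theta8Z_k+(Y_k-\E_kY_k)-\chi(U_k+V_k)+252\chi^3(J_k+Q_k).
\end{equation}
\end{lemma}
\begin{proof}
We bound the terms in Proposition~\ref{prop:id}. Since $\beta-\alpha=\gamma-\theta\ge\theta$, the hypothesis and \eqref{eq:energy} give
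\[
\alpha\Phi_k\le\beta\Phi_k-\tfrac{11}{12}\theta Z_k+(\gamma-\theta)\sum_j|hs| .
\]
By \eqref{eq:t}, $-\alpha\sum_j(1-t)w\le\frac23\theta Z_k-\frac12\sum_j\omega w$. Next, write
\[
2tg-(1+t)h=2(\bar g-\E_k\bar g)+2(tg-\bar g)-2\E_k(g-\bar g)+(1-t)h .
\]
After multiplication by $\alpha s$ and summation over $j$, the first term combines with $-\gamma(g_k-h_k)^\top e_k$ to give $X_k-\E_kX_k$. By Proposition~\ref{prop:basic}(b), the second term and $\sum_j\gamma Dg^2=\chi J_k$ together contribute at most $2\chi V_k$. By \eqref{eq:phi}, the third contributes at most $2\sqrt\chi\,Q_k$. All remaining terms have a factor $h$, and their sum is at most
\[
\sum_j\bigl[(\omega+\gamma)|s|+\gamma D|g|\bigr]|h|\le\chi U_k .
\]
Therefore
\begin{equation}\label{eq:step1}
\Phi_{k+1}\le\beta\Phi_k-\frac\theta4Z_k-\frac12\sum_j\omega w+(X_k-\E_kX_k)+\chi U_k+2\chi V_k+2\sqrt\chi\,Q_k .
\end{equation}

Given $\F_k$, both $\omega$ and $D|g|$ are nondecreasing functions of $|g|$, and so is $\phi=\phi_{k,j}$. Two nondecreasing functions of one random variable have nonnegative covariance. Thus
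\[
|h|\,\E_k\phi\le\E_k|g|\;\E_k\phi\le\E_k[\phi|g|]=\E_k[\phi|\bar g|]+\E_k[\phi|g-\bar g|].
\]
By Proposition~\ref{prop:basic}(b) and \eqref{eq:phi}, it follows that $\E_kU_k\le\E_kV_k+2\sqrt\chi\,Q_k$. Hence
\[
X_k-\E_kX_k\le Y_k-\E_kY_k-2\chi(U_k-V_k)+4\chi^{3/2}Q_k .
\]
The last four terms of \eqref{eq:step1} are therefore at most
\[
(Y_k-\E_kY_k)-\chi(U_k+V_k)+5\chi V_k+5\chi^{3/2}Q_k .
\]
Finally, $10\chi^{3/2}\sqrt{wJ}\le w/8+200\chi^3J$ and $\omega+\theta\le\frac54$ give
\[
5\chi V_k\le\frac18\sum_j\omega w+\frac\theta8Z_k+252\chi^3J_k .
\]
This proves \eqref{eq:step}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are constants $L$ and $M$, depending only on $\chi$, with the following property. Let $(\nu,\tau,R)$ be moment constants, $\delta\in(0,1)$, $K\in\mathbb N$ and $q=\log(3dK/\delta)$. Run Algorithm~\ref{alg} with
\begin{equation}\label{eq:hyp}
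\frac1{1-\beta}\ge M(q\nu^2\kappa+q^2R),\qquad
\eta_1\ge\|x_1-x^*\|_\infty,\qquad
\eta_K\ge\frac{M(1-\beta)\tau}{\mu}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|x_k-x^*\|_H\le L\Bigl(q\nu T\eta_k+\sqrt{q\tau T\eta_k}\Bigr)\qquad\text{for all }k\le K .
\end{equation}
If $\tau=0$ and $\eta_k=\eta_1\beta^{(k-1)/2}$, then the statement holds for all $k\ge1$ simultaneously, with $q=\log(3d/\delta)$.
\end{theorem}

\begin{proof}
The letter $C$ denotes constants that depend only on $\chi$ and not on $L$. We take $L\ge1$ sufficiently large in terms of $\chi$, and then $M=144\chi(2L+1)$. Note that $q\ge1$. For the last assertion, read $K=\infty$.

\emph{Step 1: deterministic scales.} Let $\rho_k$ be the right-hand side of \eqref{eq:main}, and put
\[
G_k=\nu\rho_k+\tau,\qquad \Delta_k=\eta_kTG_k .
\]
For $k\le K$ we claim that
\begin{equation}\label{eq:scales}
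q\Delta_k\le\frac{\rho_k^2}{L},\qquad
\gamma G_k\le\frac{\mu\eta_k}{144},\qquad
q\gamma\kappa G_k^2\le\frac{\rho_k^2}{L},\qquad
\gamma q^2R\le\frac12 .
\end{equation}
The first inequality follows from $q\Delta_k=(q\nu T\eta_k)\rho_k+q\tau T\eta_k$ and $\sqrt{q\tau T\eta_k}\le\rho_k$. For the second, \eqref{eq:hyp} gives
\[
\frac{\theta G_k}{\mu\eta_k}=L\theta q\nu^2\kappa+L\sqrt{\theta q\nu^2\kappa\cdot\frac{\theta\tau}{\mu\eta_k}}+\frac{\theta\tau}{\mu\eta_k}\le\frac{2L+1}{M}=\frac1{144\chi}.
\]
The third follows from the first two, and the fourth from \eqref{eq:hyp}. By \eqref{eq:params}, we also have, for $i\le k$,
\begin{equation}\label{eq:slow}
\beta^{(k-i)/2}\eta_i\le\eta_k,\qquad
\beta^{(k-i)/2}\rho_i\le\rho_k,\qquad
\beta^{(k-i)/2}G_i\le G_k .
\end{equation}

\emph{Step 2: stopping.} As in other high-probability analyses of adaptive methods \cite{AK,LRJ}, we work up to the first violation of the desired bound. Let $\sigma$ be the first $k\le K$ at which
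\begin{equation}\label{eq:ind}
Z_k+\theta\sum_{i\le k}\beta^{k-i}Z_i\le\rho_k^2
\end{equation}
fails, and let $\sigma=\infty$ if there is none. Then $\{i<\sigma\}\in\F_i$. Since $Z_1\le T^2\eta_1^2\le\rho_1^2/L^2$, we have $\sigma>1$. It suffices to show that $\Prob(\sigma=\infty)\ge1-\delta$.

Fix $k\le K$. For $i\le k$, put $\pi_i=\beta^{k-i}$ and
\[
\varrho_i=\one\{i<\sigma\}\frac{\sqrt{\pi_i}\,(\nu\|e_i\|_H+\tau)}{G_k},\qquad
y_{i,j}=\one\{i<\sigma\}\frac{\sqrt{\pi_i}\,g_{i,j}}{c_jG_k},\qquad
\widehat Y_i=\one\{i<\sigma\}\frac{16q\,\pi_iY_i}{\rho_k^2}.
\]
By \eqref{eq:slow} and \eqref{eq:ind}, $\varrho_i\le1$. Apply \eqref{eq:ind} at time $l=\min\{k,\sigma-1\}$ to get
\[
\theta\sum_{i\le l}\pi_i\|e_i\|_H^2\le\beta^{k-l}\rho_l^2\le\rho_k^2 .
\]
Since $\theta\sum_i\pi_i\le1$, Minkowski's inequality gives $\theta\sum_i\varrho_i^2\le1$. Hence \eqref{eq:mom} yields
\begin{equation}\label{eq:y}
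\E_iy_{i,j}^4\le\E_iy_{i,j}^2,\qquad y_{i,j}^2\le R,\qquad \theta\sum_{i\le k}\E_iy_{i,j}^2\le1 .
\end{equation}

We next bound $\widehat Y_i$. Let $i\le k$ and $i<\sigma$. By Proposition~\ref{prop:basic}(a), \eqref{eq:la}, \eqref{eq:phi} and \eqref{eq:scales}--\eqref{eq:y},
\[
\pi_iZ_i\le\rho_k^2,\qquad
\pi_iJ_i\le\pi_i\sqrt\theta\,\eta_i\|g_i\|_1\le\sqrt{\theta R}\,\Delta_k\le\frac{\rho_k^2}{q^2L},\qquad
\pi_iU_i\le2\sqrt\chi\,\Delta_k .
\]
Proposition~\ref{prop:basic}(b), \eqref{eq:la} and Cauchy--Schwarz give
\begin{equation}\label{eq:parts}
|\bar g_i^\top s_{i-1}|\le2\sqrt{\chi Z_iJ_i},\qquad
V_i\le\tfrac52\sqrt{\chi Z_iJ_i}+J_i,\qquad
(g_i^\top e_i)^2\le\frac{Z_i}{\mu}\sum_j\frac{g_{i,j}^2}{c_j}.
\end{equation}
In particular, $(\pi_i\gamma g_i^\top e_i)^2\le\gamma^2R\kappa G_k^2\rho_k^2\le\rho_k^4/(q^2L)$. Combining these bounds,
\begin{equation}\label{eq:incr}
\pi_i\bigl(|X_i|+U_i+V_i\bigr)\le\frac{C\rho_k^2}{q\sqrt L}.
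\end{equation}
Thus $|\widehat Y_i|\le\frac12$ surely, once $L$ is large.

\emph{Step 3: a good event.} For each $j$, apply Lemma~\ref{lem:conc}(b) to $y_{i,j}^2/R$ and Lemma~\ref{lem:jump} to $y_{i,j}$. Apply Lemma~\ref{lem:conc}(a) to $\widehat Y_i$. All conclusions hold outside an event of probability at most $(2d+1)\exp(-q)$.

Suppose that they hold and that $k<\sigma$. For $i\le k$ we have
\[
\theta c_j^2G_k^2\sum_{l\le i}y_{l,j}^2=\pi_iu_{i,j}.
\]
Hence the event $\{z_i>2z_{i-1}\}$ in Lemma~\ref{lem:jump} is exactly $\{\omega_{i,j}>\frac12\}$. The three conclusions therefore give
\begin{align}
u_{k,j}&\le(2+\theta qR)c_j^2G_k^2\le4c_j^2G_k^2,\label{eq:g1}\\
\sum_{i\le k}\pi_iQ_i&\le104q\Delta_k,\label{eq:g2}\\
\sum_{i\le k}\pi_i(Y_i-\E_iY_i)&\le\frac{16q}{\rho_k^2}\sum_{i\le k}(\pi_iY_i)^2+\frac{\rho_k^2}{16}.\label{eq:g3}
\end{align}
By a union bound over $k$, with probability at least $1-\delta$ these inequalities hold for every $k\le K$ with $k<\sigma$.

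If $\tau=0$ and $\eta_k=\eta_1\beta^{(k-1)/2}$, then $\rho_k$ and $G_k$ are constant multiples of $\beta^{k/2}$. The sequences $y_{i,j}$ and $\widehat Y_i$ then do not depend on $k$. Since both lemmas are uniform in time, no union bound over $k$ is needed, and $q=\log(3d/\delta)$ suffices.

\emph{Step 4: the process does not stop.} Work on this good event. Suppose that $\sigma<\infty$ and put $k=\sigma-1$. For every $i\le k$, Cauchy--Schwarz, \eqref{eq:g1} at time $i$, \eqref{eq:la} and \eqref{eq:scales} give
\begin{equation}\label{eq:cross}
(e_{i+1}^\top m_i)^2\le\Bigl(\sum_j\frac{\sqrt{u_{i,j}}}{\eta_i}e_{i+1,j}^2\Bigr)m_i^\top s_i
\le\frac{2G_i}{\mu\eta_i}\|e_{i+1}\|_H^2\cdot2\gamma W_i\le\frac{Z_{i+1}^2}{144}.
\end{equation}
As $m_0=0$, Lemma~\ref{lem:step} applies at times $1,\dots,k$.

Proposition~\ref{prop:basic}(c) and \eqref{eq:g1} give $\sum_i\pi_iJ_i\le4\Delta_k$. With \eqref{eq:g2} and \eqref{eq:scales},
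\begin{equation}\label{eq:supply}
\sum_{i\le k}\pi_i(J_i+Q_i)\le108\rho_k^2/L .
\end{equation}
Using \eqref{eq:parts} and $\sum_i\pi_ig_{i,j}^2=u_{k,j}/\theta$, we obtain
\[
\sum_{i\le k}(\pi_iX_i)^2\le32\chi\rho_k^2\sum_{i\le k}\pi_iJ_i+\frac{2\gamma^2\rho_k^2}{\mu\theta}\sum_j\frac{u_{k,j}}{c_j}
\le C\rho_k^2(\Delta_k+\gamma\kappa G_k^2)\le\frac{C\rho_k^4}{qL}.
\]
Since $Y_i^2\le2X_i^2+8\chi^2(U_i+V_i)^2$, inequalities \eqref{eq:g3} and \eqref{eq:incr} now imply
\begin{equation}\label{eq:mart}
\sum_{i\le k}\pi_i(Y_i-\E_iY_i)\le\Bigl(\frac1{16}+\frac CL\Bigr)\rho_k^2+\frac{C}{\sqrt L}\sum_{i\le k}\pi_i(U_i+V_i).
\end{equation}

Multiply \eqref{eq:step} at time $i$ by $\pi_i$ and sum over $i\le k$. For large $L$, the term $-\chi(U_i+V_i)$ absorbs the last term of \eqref{eq:mart}. Also $\beta^k\Phi_1=\beta^kZ_1\le T^2\eta_k^2\le\rho_k^2/L^2$. Together with \eqref{eq:supply}, this gives
\[
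\Phi_{k+1}+\frac\theta8\sum_{i\le k}\pi_iZ_i\le\Bigl(\frac1{16}+\frac CL\Bigr)\rho_k^2 .
\]
On the other hand, $\|s_k\|_H\le\sqrt\chi\,T\eta_k$ by \eqref{eq:la} and Proposition~\ref{prop:basic}(a). Hence $|h_{k+1}^\top s_k|\le\frac14Z_{k+1}+\chi T^2\eta_k^2$, and \eqref{eq:cross} yields
\[
\Phi_{k+1}\ge\tfrac23Z_{k+1}-\chi\rho_k^2/L^2 .
\]
For large $L$, the last two displays give
\[
Z_{k+1}+\theta\sum_{i\le k+1}\beta^{k+1-i}Z_i
\le8\Bigl(\frac23Z_{k+1}+\frac\theta8\sum_{i\le k}\pi_iZ_i\Bigr)
\le\Bigl(\frac12+\frac CL\Bigr)\rho_k^2\le\frac34\rho_k^2\le\rho_{k+1}^2 .
\]
Thus \eqref{eq:ind} holds at time $k+1=\sigma$, a contradiction.
\end{proof}

\begin{remark}
For a constant step size $\eta$, the theorem bounds the excess loss by $\widetilde O(\nu^2T^2\eta^2+\tau T\eta)$. The limiting risk of signSGD on Gaussian data found in \cite{XMAP} has the same dependence on the step size, the column norms and the noise level.
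\end{remark}

\subsection{Consistent LLSP}
\begin{corollary}\label{cor:cons}
Let \eqref{eq:llsp} be consistent, let $B\ge1$ be arbitrary, and let $(\nu,0,R)$ be moment constants. Put $q=\log(3d/\delta)$. Suppose that
\[
\frac1{1-\beta}\ge M(q\nu^2\kappa+q^2R),\qquad
\eta_k=\eta_1\beta^{(k-1)/2},\qquad \eta_1\ge\|x_1-x^*\|_\infty .
\]
Then, with probability at least $1-\delta$,
\[
\|x_k-x^*\|_2\le Lq\nu\kappa\,\eta_1\,\beta^{(k-1)/2}\qquad\text{for all }k\ge1 .
\]
For the smallest such $\beta$, the error on this event is at most $\varepsilon$ whenever
\begin{equation}\label{eq:complexity}
k\ge1+2M(q\nu^2\kappa+q^2R)\log\frac{Lq\nu\kappa\,\eta_1}{\varepsilon}.
\end{equation}
\end{corollary}
\begin{proof}
Use the last assertion of Theorem~\ref{thm:main}, the bound $\|y\|_2\le\|y\|_H/\mu$ from \eqref{eq:la}, and $\beta\le\exp(-\theta)$.
\end{proof}

Both conditions on the hyperparameters are one-sided. An overestimate of $\eta_1$ costs only its logarithm, and the algorithm never uses the column norms.

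\begin{remark}
The proof uses only $\E_kg_k=h_k$ and \eqref{eq:mom}. It therefore applies to exact gradients, with $\nu=R=1$ and $\tau=0$. By Lemma~\ref{lem:la}, the complexity is then $\widetilde O(d\bar\kappa\sqrt{\kappa_{\mathrm{diag}}})$. This is smaller by a factor $\sqrt{d\bar\kappa}$ than the first term in \eqref{eq:das}, which is the term that expresses a benefit from preconditioning.
\end{remark}

\subsection{Inconsistent LLSP}
\begin{corollary}\label{cor:incons}
Let $(\nu,\tau,R)$ be moment constants with $\tau>0$, and put $q=\log(3dK/\delta)$. Suppose that $\beta$ satisfies the first condition in \eqref{eq:hyp}. Let
\[
\underline\eta=\frac{M(1-\beta)\tau}{\mu},\qquad
\eta_1\ge\max\{\|x_1-x^*\|_\infty,\underline\eta\},\qquad
\eta_k=\max\{\eta_1\beta^{(k-1)/2},\underline\eta\}.
\]
With probability at least $1-\delta$, the bound \eqref{eq:main} holds, and
\[
f(x_k)-f(x^*)\le2L^2M\,q\,(1-\beta)\,\kappa\tau^2
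\qquad\text{whenever}\quad 1+\frac{2\log(\eta_1/\underline\eta)}{1-\beta}\le k\le K .
\]
\end{corollary}
\begin{proof}
The schedule satisfies \eqref{eq:params} and \eqref{eq:hyp}, and $\eta_k=\underline\eta$ in the stated range. There, $q\tau T\eta_k=Mq\theta\kappa\tau^2$ and
\[
(q\nu T\eta_k)^2=(M\theta q\nu^2\kappa)\,Mq\theta\kappa\tau^2\le Mq\theta\kappa\tau^2 .
\]
Insert these bounds into \eqref{eq:main}.
\end{proof}

In \cite{LXX}, the limiting neighborhood is reduced by increasing the batch size. Here it can also be reduced at $B=1$ by taking $\beta$ closer to one. If $\underline\eta$ is unknown, one may use the purely geometric schedule. Theorem~\ref{thm:main} applies up to the last $k\le K$ with $\eta_k\ge\underline\eta$. So if the schedule crosses $\underline\eta$ by time $K$, the best iterate satisfies the same bound up to a factor $1/\beta$.

\section{Examples and comparison with SGD}\label{sec:compare}
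The moment constants in Lemma~\ref{lem:mom}(a) hold in the worst case. In the following examples they cost only logarithmic factors. Rows are sampled uniformly.

\subsection{Tall Gaussian matrices}
\begin{proposition}\label{prop:gauss}
There is an absolute constant $C$ such that the following holds. Let $n\ge Cd^2$, and let the rows of $A$ be independent centered Gaussian vectors with a common positive definite covariance. With probability at least $1-C/n$, every consistent LLSP with matrix $A$ has moment constants $(C\log n,0,d)$ for every batch size.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:mom}(b) with $B'=1$, it suffices to treat $B=1$. Write $a_i=\Sigma^{1/2}z_i/\sqrt n$ with standard Gaussian vectors $z_i$. Let $v_j$ be the $j$th column of $\Sigma^{1/2}$, normalized to unit length. We use three standard facts from \cite{Ver}.

First, consider $n\ge Cd$ independent copies of a vector whose sub-Gaussian norm is bounded by an absolute constant. Their empirical second moment matrix is within $1/20$ of its mean in spectral norm, with probability at least $1-2\exp(-n/C)$. Apply this to $z_i$ and to $z_i\one\{|z_i^\top v_j|\ge1\}$. The latter has second moment matrix at least $0.3I$. We obtain
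\[
\tfrac12\Sigma\preceq H\preceq2\Sigma,\qquad
\frac1n\sum_i(z_i^\top v_j)^2(z_i^\top y)^2\ge\tfrac14\|y\|_2^2\quad\text{for all }y,j .
\]
Second, by Chevet's inequality and Gaussian concentration, an $n\times d$ standard Gaussian matrix has $\ell_2\to\ell_4$ norm at most $C(\sqrt d+n^{1/4})$ with probability at least $1-2\exp(-\sqrt n/C)$. Thus $\frac1n\sum_i(z_i^\top y)^4\le C\|y\|_2^4$ for all $y$. Third, Gaussian tail bounds give $(z_i^\top v_j)^2\le6\log n$ and $\|z_i\|_2^2\le6d\log n$ for all $i,j$, with probability at least $1-4/n$.

If row $i$ is sampled, then $g_j(x)=\sqrt{\Sigma_{jj}}\,(z_i^\top v_j)(z_i^\top y)$ with $y=\Sigma^{1/2}(x-x^*)$. Put $P=\Sigma_{jj}\|y\|_2^2$, so that $P\le4c_j^2\|x-x^*\|_H^2$. On the events above,
\[
\E g_j^2\ge P/4,\qquad \E g_j^4\le CP^2\log^2n,\qquad g_j^2\le CdP\log^2n .
\]
These inequalities imply \eqref{eq:mom}.
\end{proof}

Since $d\le\kappa$, the bound \eqref{eq:complexity} is $\widetilde O(\kappa\log(\eta_1/\varepsilon))$ for these matrices, whatever the covariance and the batch size.

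\subsection{A quadratic separation}
Let $d\ge2$, $c_1\ge\dots\ge c_d=1$ and $n=2^d$. Let the rows of $A$ be $S\zeta/\sqrt n$ for $\zeta\in\{-1,1\}^d$, and let $b=Ax^*$. Then
\[
H=S^2,\qquad \kappa=\sum_jc_j,\qquad \kF=\sum_jc_j^2 .
\]

\begin{theorem}\label{thm:sep}
For this problem with $B=1$, the following hold.
\begin{enumerate}
\item[(a)] Let $q=\log(3d/\delta)$, $(1-\beta)^{-1}=4Mq^2\kappa$ and $\eta_k=\eta_1\beta^{(k-1)/2}$. For any $\eta_1\ge\|x_1-x^*\|_\infty$, with probability at least $1-\delta$, Adam satisfies $\|x_k-x^*\|_2\le\varepsilon$ for all $k\ge1+8Mq^2\kappa\log(2Lq\kappa\eta_1/\varepsilon)$.
\item[(b)] Let $x_1-x^*=(0,\dots,0,1)^\top$. For every constant step size $\eta>0$, SGD satisfies
\[
\Prob\bigl(\|x_{K+1}-x^*\|_2\le\tfrac12\bigr)\le4K/\kF .
\]
This includes the randomized Kaczmarz method.
\item[(c)] Let $x^*$ be standard Gaussian. Any algorithm that knows $A$ and reads fewer than $d$ entries of $b$ has an output $\hat x$ with $\Prob(\|\hat x-x^*\|_2\le\varepsilon)\le\varepsilon$.
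\end{enumerate}
\end{theorem}
\begin{proof}
With $e=x-x^*$, the stochastic gradient is $g=rS\zeta$, where $r=\zeta^\top Se$ and $\zeta$ is uniform.

(a) We have $g_j^2=c_j^2r^2$, $\E r^2=\|e\|_H^2$, $\E r^4\le3\|e\|_H^4$ and $r^2\le d\|e\|_H^2$. Thus $(\sqrt3,0,d)$ are moment constants. Apply Corollary~\ref{cor:cons} and use $d\le\kappa$.

(b) Since $\|S\zeta\|_2^2=\kF$, an SGD step gives
\[
\|e_{k+1}\|_2^2=\|e_k\|_2^2-\eta(2-\eta\kF)r_k^2 .
\]
If $\eta\ge2/\kF$, the error never decreases. Otherwise $\|e_k\|_2\le1$ for all $k$, so $1-e_{K+1,d}\ge0$. The mean of this variable is $1-(1-\eta)^K\le2K/\kF$. It is at least $\frac12$ whenever $\|e_{K+1}\|_2\le\frac12$, so Markov's inequality gives the claim.

(c) Conditionally on the entries read and on the algorithm's own randomness, $x^*$ is Gaussian. Its covariance is the orthogonal projector onto the common kernel of the rows read, and this kernel is nonzero. Along a unit vector in the kernel, $x^*$ is therefore Gaussian with variance one. Such a variable lies in a given interval of length $2\varepsilon$ with probability at most $\varepsilon$.
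\end{proof}

For $(c_1,\dots,c_d)=(d,1,\dots,1)$, we have $\kappa=2d-1$ and $\kF=d^2+d-1$. Adam needs $\widetilde O(d)$ iterations, constant-step SGD needs $\Omega(d^2)$, and every method needs at least $d>\kappa/2$ rows. A quadratic gap also occurs for the power law $c_j=(d/j)^s$ with fixed $s>1$, where $\kappa=\Theta(d^s)$ and $\kF=\Theta(d^{2s})$.

\section{Concluding remarks}\label{sec:end}
We have shown that Adam converges linearly on LLSP for every batch size, without safeguards on its preconditioner and without an upper bound on its step size. The rate is governed by the Kaczmarz condition number of the matrix whose columns are divided by the square roots of their norms. This extends the linear convergence theory of \cite{LXX} to Adam, and it gives a class of least squares problems on which Adam is provably faster than SGD with the best constant step size.

The constants $L$ and $M$ are large, and we have not tried to optimize them. Several questions remain. We do not know whether RMSProp attains the same rate, since the bound \eqref{eq:cross} needs $1-\alpha$ to be small. The lower bound in Theorem~\ref{thm:sep}(c) matches our upper bound when $\kappa$ is of order $d$, and we have no lower bound for Adam when $\kappa\gg d$. Finally, the energy identity is exact only for quadratics, and an extension to general smooth objectives would require control of its remainder at large step sizes.

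\end{document}
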